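# A SHORT CONVERGENCE PROOF FOR ADVANTAGE UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given for the main convergence theorem of *advantage updating* (Baird, 1993). The theorem concerns lookup tables on a finite, discounted Markov decision process. It assumes that normalization is performed finitely often, that the advantage learning rates $\alpha$ for each state-action pair have infinite sum and finite sum of squares, and that the value learning rate eventually equals $\alpha\Delta t$. It concludes that the values and the policy converge to optimality with probability one. The original proof rests on the convergence theorem for $Q$-learning. The proof given here uses neither that theorem nor any theorem of stochastic approximation. Instead, the weighted sum of all future noise is added to the current error. The noise then cancels, and one inequality gives both boundedness and convergence. The only probabilistic tool is the convergence theorem for square-integrable martingales.

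## 1. INTRODUCTION

This report proves Theorem 1 of Baird (1993) directly from the update rules, for finite, discounted problems and under the four conditions of that theorem. Section 2 fixes the notation, states the textbook facts that are used, and reviews earlier proofs. Section 3 describes the algorithm. Section 4 gives the proof and compares it with the earlier ones. It also gives a short proof of Baird's companion result on normalization. Appendix A lists the symbols, and appendix B proves the martingale theorem, so that the entire cost of the argument can be seen.

## 2. REINFORCEMENT LEARNING AND CONVERGENCE PROOFS

Consider a *Markov decision process* (MDP) with finitely many states and actions and a time step $\Delta t>0$. Action $u$ in state $x$ earns expected reinforcement $R_{\Delta t}(x,u)$ and leads to state $x'$ with probability $P(u,x,x')$. The discount factor satisfies $0<\gamma<1$, and the discount for one step is written $g=\gamma^{\Delta t}$. The optimal value function $V^*$ and the optimal $Q$ function satisfy the Bellman equations:

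$$Q^*(x,u)=R_{\Delta t}(x,u)+g\sum_{x'}P(u,x,x')V^*(x'),\qquad V^*(x)=\max_u Q^*(x,u) \tag{1}$$

Any policy that maximizes $Q^*(x,\cdot)$ in every state is optimal (Bertsekas, 1987). The optimal *advantage* is $A^*(x,u)=(Q^*(x,u)-V^*(x))/\Delta t$.

One fact from probability is needed (Williams, 1991, chapter 12).

**Martingale convergence.** *Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields. Let each $d_k$ be square integrable and $\mathcal F_{k+1}$-measurable, with $E[d_k\mid\mathcal F_k]=0$. Then $\sum_k d_k$ converges almost surely on the event that $\sum_k E[d_k^2\mid\mathcal F_k]$ is finite.*

Baird (1993) changes variables so that the learning updates become those of $Q$-learning, and then cites Watkins (1989) and Watkins and Dayan (1992). The change of variables takes only a few lines, and it is used again below. The difficulty lies in the cited theorem, so the relevant comparison is with the known proofs that $Q$-learning converges.

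The earliest of these builds a second MDP, the *action-replay process*, from the history of learning. The stored $Q$ values are optimal for that process, and its transitions and reinforcements approach those of the true MDP. Regehr and Ayoub (2021) give an elementary account of this proof. It still requires the construction of the second MDP, the Robbins-Monro theorem for its parameters, and estimates that compare the two MDPs over many steps.

Another approach treats $Q$-learning as a contraction disturbed by noise (Jaakkola, Jordan, and Singh, 1994; Tsitsiklis, 1994). The noise $w_k$ is collected in an auxiliary average, driven by the learning rates $a_k$:

$$W_{k+1}=(1-a_k)W_k+a_kw_k \tag{2}$$

A scalar stochastic approximation theorem shows that $W_k\to0$. Tsitsiklis proves that the iterates are bounded, and then confines them within successively smaller bounds, restarting the average at each stage. This induction over shrinking bounds remains in use (Chang and Bansal, 2026). The survey of Belomestny et al. (2026) starts from the convergence of a martingale series, as is done here, but passes from that series to reweighted sums of the noise in a separate lemma.

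The closest earlier proof is that of Szepesvári and Littman (1999). They compare the learning system with one whose targets use the optimal values, so that the noise no longer involves the stored functions. Wainwright (2019) uses the same noise to obtain finite-time bounds for synchronous $Q$-learning. That idea is adopted here. By itself, however, it leaves two convergence arguments to be made: one for the average (2), and one for the remaining error.

The first of these arguments can be removed. The second already has to tolerate a disturbance that tends to zero, so there is no need to solve (2) exactly. The tail $\sum_{j\ge k}a_jw_j$ cancels the noise at the cost of one more such disturbance, and it tends to zero merely because it is the tail of a convergent series. Correcting an iterate by a sum of future noise is a known device, found in the *perturbed state* methods of stochastic approximation (Kushner and Yin, 2003). The contribution of this report is to combine that device with noise measured at $V^*$, which reduces the theorem to the single inequality (11) below.

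## 3. THE ADVANTAGE UPDATING ALGORITHM

The algorithm keeps tables $V(x)$ and $A(x,u)$, with arbitrary initial entries. Let $A_{\max}(x)=\max_uA(x,u)$. A policy is *implied* by $A$ if it chooses an action attaining this maximum in each state. The notation $Y\xleftarrow{\alpha}Y'$ means that $Y$ is replaced by $(1-\alpha)Y+\alpha Y'$. All learning rates are positive.

**LEARN:** perform action $u$ in state $x$, and observe reinforcement $R$ and next state $x'$

$$A(x,u)\xleftarrow{\alpha}A_{\max}(x)+\frac{R+gV(x')-V(x)}{\Delta t} \tag{3}$$

$$V(x)\xleftarrow{\beta}V(x)+\left[A_{\max}^{\rm new}(x)-A_{\max}^{\rm old}(x)\right]/\alpha \tag{4}$$

**NORMALIZE:** choose a state $x$, then draw $u$ uniformly and independently of the past

$$A(x,u)\xleftarrow{\omega}A(x,u)-A_{\max}(x) \tag{5}$$

In update (4), "old" and "new" refer to the table before and after update (3).

The updates are numbered $k=0,1,2,\ldots$, with (3) and (4) together counting as one. The tables just before update $k$ are $V_k$ and $A_k$. The type of each update, its rates, and the pair $(x_k,u_k)$ chosen for learning may depend on the past in any way. The $\sigma$-field $\mathcal F_k$ contains the past and the choices made for update $k$, but not its outcome.

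Given $\mathcal F_k$, a learning update has a next state $x'_k$ with distribution $P(u_k,x_k,\cdot)$. Its reinforcement $R_k$ has conditional mean $R_{\Delta t}(x_k,u_k)$ and conditional variance bounded by a constant. This includes Baird's setting, in which $R_k=R_{\Delta t}(x_k,u_k)$.

## 4. CONVERGENCE OF ADVANTAGE UPDATING

Two results are proved. Theorem 1, the main result, says that learning updates find the optimal values and policy. Theorem 2 says that normalizing updates drive $A_{\max}$ to zero. Neither proof uses the other. Throughout, $\|\cdot\|$ is the largest absolute entry of a table.

**Theorem 1.** *Let $0<\gamma<1$, and suppose that the following hold with probability one:*

(1) *The sets of states and actions are finite.*

(2) *Every state has infinitely many learning updates and only finitely many normalizing updates.*

(3) *For every pair $(x,u)$, the rates $\alpha_n(x,u)$ of its successive learning updates satisfy $\sum_n\alpha_n(x,u)=\infty$ and $\sum_n\alpha_n^2(x,u)<\infty$.*

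(4) *For every pair $(x,u)$, $\beta_n(x,u)=\alpha_n(x,u)\Delta t$ for all sufficiently large $n$.*

*Then, with probability one, $V_k\to V^*$, $A_k-A_{\max,k}\to A^*$, and every policy implied by $A_k$ is optimal for all sufficiently large $k$. In particular, the value of the implied policy converges to $V^*$.*

**Proof:**

*Sum the noise.* For a pair $i=(x,u)$, let $a_k(i)=\alpha$ if update $k$ is a learning update of $i$ with rate $\alpha\le1$, and let $a_k(i)=0$ otherwise. By condition (3), only finitely many rates exceed one, so $\sum_ka_k(i)=\infty$ and $\sum_ka_k(i)^2<\infty$. For a learning update, define:

$$w_k=R_k+gV^*(x'_k)-Q^*(x_k,u_k) \tag{6}$$

For a normalizing update, let $w_k=0$. Given $\mathcal F_k$, the variable $w_k$ has mean zero by equation (1), and its variance is bounded by a constant. Martingale convergence, applied to $d_k=a_k(i)w_k$, shows that with probability one the tails

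$$T_k(i)=\sum_{j\ge k}a_j(i)w_j \tag{7}$$

exist and tend to zero for every $i$. Fix a sample path on which this and the four conditions hold. The rest of the proof is deterministic.

*Cancel the noise.* Define:

$$Q_k(x,u)=V_k(x)+\left(A_k(x,u)-A_{\max,k}(x)\right)\Delta t \tag{8}$$

Then $V_k(x)=\max_uQ_k(x,u)$, and so $\|V_k-V^*\|\le\|Q_k-Q^*\|$.

From some index $K$ onward, every update is a learning update with $\alpha\le1$ and $\beta=\alpha\Delta t$. Update (4) then keeps $V-A_{\max}\Delta t$ fixed, so $Q$ changes by $\Delta t$ times the change that update (3) makes in $A$. For $k\ge K$ and every pair $i$, this gives:

$$Q_{k+1}(i)=(1-a_k(i))\,Q_k(i)+a_k(i)\left[R_k+gV_k(x'_k)\right] \tag{9}$$

Let $Z_k=Q_k-Q^*+T_k$. Subtract $Q^*(i)$ from (9), and add $T_{k+1}(i)=T_k(i)-a_k(i)w_k$. By (6), the result is:

$$Z_{k+1}(i)=(1-a_k(i))\,Z_k(i)+a_k(i)\left[g\,(V_k-V^*)(x'_k)+T_k(i)\right] \tag{10}$$

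Since $\|V_k-V^*\|\le\|Z_k\|+\|T_k\|$, it follows that:

$$|Z_{k+1}(i)|\le(1-a_k(i))\,|Z_k(i)|+a_k(i)\Big[\,g\|Z_k\|+2\|T_k\|\,\Big] \tag{11}$$

*Take the limit.* Choose $B\ge\|Z_K\|$ so large that $gB+2\sup_k\|T_k\|\le B$. By (11) and induction, $\|Z_k\|\le B$ for all $k\ge K$. Therefore $L=\limsup_k\|Z_k\|$ is finite.

Let $c>gL$. The bracket in (11) is at most $c$ from some index $m\ge K$ onward. Subtracting $c$ from both sides and iterating gives, for $k\ge m$:

$$|Z_k(i)|-c\le\big(|Z_m(i)|-c\big)\prod_{j=m}^{k-1}(1-a_j(i)) \tag{12}$$

The product tends to zero because $\sum_ja_j(i)=\infty$. There are finitely many pairs, so $L\le c$. This holds for every $c>gL$, so $L\le gL$, and hence $L=0$.

Both $Z_k$ and $T_k$ tend to zero, so $Q_k\to Q^*$ and $V_k\to V^*$. By (8), $A_k-A_{\max,k}\to A^*$. Each of the finitely many pairs with $A^*(x,u)<0$ therefore has $A_k(x,u)<A_{\max,k}(x)$ for all large $k$. From then on, every implied policy maximizes $Q^*$ in every state, and so is optimal. □

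The index $K$ may depend on the entire future of the sample path. This causes no difficulty, because the martingale theorem is applied from time zero, before $K$ is chosen. The same is true of $T_k$, which depends on the future but never appears inside an expectation.

The assumption $\gamma<1$ is implicit in Baird's theorem, whose proof invokes the discounted $Q$-learning theorem. It cannot be dropped. With $\gamma=1$, one state, one action, and zero reinforcement, a learning update changes nothing, so an initial value $V=1$ never approaches $V^*=0$.

Equation (9) is the $Q$-learning rule. The argument therefore also proves that $Q$-learning converges on a finite, discounted MDP under condition (3), which is the result that the original proof cites. Table 1 compares it with earlier proofs of that result.

**Table 1. Comparison of several convergence proofs**

| Proof | Auxiliary object | Reason that object converges | Remaining argument |
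|---|---|---|---|
| Watkins and Dayan; Regehr and Ayoub | Action-replay MDP | Scalar stochastic approximation theorem | Comparison of two MDPs over many steps |
| Tsitsiklis | Noise averages, restarted at each stage | Scalar stochastic approximation theorem | Boundedness theorem, then induction over shrinking bounds |
| Szepesvári and Littman | Learning system with optimal targets | Scalar stochastic approximation theorem | General theorem comparing two processes |
| This report | Tail (7) of the noise series | Martingale convergence alone | Inequality (11), giving $L<\infty$ and $L\le gL$ |

The scalar theorem in the first three rows is normally proved by a martingale argument, followed by a further argument that uses $\sum_k a_k=\infty$. The divergence of that sum is then used a second time, for the contraction. In the proof above it is used once, in (12).

**Theorem 2.** *In each state $x$, $A_{\max}(x)$ converges to zero with probability one if:*

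(1) *The set of actions is finite.*

(2) *Every state has infinitely many normalizing updates and only finitely many learning updates.*

(3) *The normalizing rate in each state is a constant $\omega$, with $0<\omega\le1$.*

**Proof:**

Fix $x$. The actions for its normalizing updates are independent and uniform, so with probability one each action is drawn infinitely often. Consider the updates in $x$ after its last learning update, and write $M=A_{\max}(x)$. Each update subtracts $\omega M$ from one entry, so the new maximum lies between $M$ and $(1-\omega)M$. Thus $M$ moves monotonically toward zero without crossing it, and has a finite limit $M_\infty$.

Suppose that $M_\infty\ne0$. Then every entry is moved infinitely often, always in the same direction, by at least $\omega|M_\infty|$. All entries tend to $-\infty$, or all tend to $+\infty$. Their maximum does the same, which contradicts its convergence. □

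## 5. CONCLUSION

On a finite, discounted MDP, and under the four conditions of Theorem 1, the convergence of advantage updating follows from the convergence of one martingale series for each state-action pair and one deterministic inequality. No auxiliary MDP, noise recursion, or sequence of shrinking bounds is needed. The argument covers learning rates that depend on the history, and reinforcement noise of bounded variance, with no additional steps. Baird (1993) also raises the question of convergence when both kinds of update are performed infinitely often. That case lies outside both of his theorems and is not treated here.

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $g$ | Discount for one time step, $\gamma^{\Delta t}$ |
| $V_k,\ A_k$ | Stored tables just before update $k$ |
| $Q_k$ | The $Q$ function determined by those tables, equation (8) |
| $a_k(i)$ | Rate $\alpha$ if update $k$ is a learning update of pair $i$ with $\alpha\le1$, and zero otherwise |
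| $w_k$ | Noise in update $k$, measured at $V^*$ |
| $T_k(i)$ | Weighted sum of the noise for pair $i$ from update $k$ onward |
| $Z_k$ | Corrected error, $Q_k-Q^*+T_k$ |

## APPENDIX B: MARTINGALE CONVERGENCE

The following is the standard proof, by Kolmogorov's stopping argument, of the martingale theorem stated in section 2.

Suppose first that $\sum_kE[d_k^2]<\infty$. Fix $m$ and $\varepsilon>0$. Form the partial sums of $d_m,d_{m+1},\ldots$, and replace all later terms by zero once a partial sum exceeds $\varepsilon$ in absolute value. Whether $d_k$ is replaced is determined by $\mathcal F_k$, so the modified terms still have conditional mean zero and are orthogonal. Chebyshev's inequality, applied to their partial sums, gives:

$$\Pr\left[\ \sup_{n\ge m}\Big|\sum_{k=m}^{n}d_k\Big|>\varepsilon\right]\le\frac1{\varepsilon^2}\sum_{k\ge m}E[d_k^2] \tag{13}$$

For every $\varepsilon$, the right side tends to zero as $m\to\infty$. The partial sums of $\sum_kd_k$ are therefore Cauchy with probability one.

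In general, fix a positive integer $N$, and replace $d_k$ by zero whenever $\sum_{j\le k}E[d_j^2\mid\mathcal F_j]>N$. This choice is again determined by $\mathcal F_k$. The second moments of the new terms sum to at most $N$, so the new series converges with probability one. It equals the original series on the event that $\sum_jE[d_j^2\mid\mathcal F_j]\le N$. Taking the union of these events over $N$ completes the proof. □
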